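# A short proof of the asymptotic normality of the internal regression estimator at interior points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Li and Chen proved that the internal kernel estimator of a regression function is asymptotically normal for independent and for φ-mixing data. We give a short, self-contained proof in which a single telescoping sum accounts for all the dependence. It needs no blocks, no moment inequality for sums and no variance calculation for the dependent sum. The setting is theirs: a known design density bounded away from zero on its compact support in $R^d$, a symmetric kernel, a twice differentiable regression function, bounded conditional moments, and $nh^d\to\infty$, $nh^{d+4}\to0$. As in their proof, the continuity hypothesis places the estimation point in the interior of the support. Their mixing condition $\sum_r\varphi^{1/2}(r)<\infty$ is relaxed to $\varphi(r)=O(r^{-2/d})$.

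**MSC:** 62G08; 62G20

**Keywords:** Internal estimator; Asymptotic normality; φ-mixing; Characteristic function

## 1 Introduction

Suppose that observations $(X_j,Y_j)\in R^d\times R$, $d\ge1$, follow the regression model

$$Y_j=m(X_j)+U_j,\qquad E(U_j|X_j)=0,\qquad j\ge1,$$

and that the $X_j$ have a common density $f$. For a kernel $K$ and positive bandwidths $h=h_n\to0$, write $K_h(u)=h^{-d}K(u/h)$. The estimator of Nadaraya [1] and Watson [2] divides the average of the $Y_jK_h(x-X_j)$ by an estimate of $f(x)$. When $f$ is known, the division can be carried out term by term, which gives the internal estimator

$$\widehat m_n(x)=\frac1n\sum_{j=1}^n\frac{Y_jK_h(x-X_j)}{f(X_j)}.\tag{1.1}$$

This construction goes back to Mack and Müller [3], and Jones et al. [4] compared it with other kernel estimators. Linton and Jacho-Chávez [5] proved asymptotic normality for independent data when $f$ is estimated. Shen and Xie [6] proved strong consistency of (1.1) for dependent data. Li, Li and Chen [7] established the asymptotic normality of (1.1) for independent and φ-mixing data, using Bernstein's big and small blocks in the second case. Our purpose is to prove their theorems more simply.

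Blocks have been avoided in related problems by Lindeberg's method; see Rio [8], Coulon-Prieur and Doukhan [9], El Machkouri [10] and Neumann [11]. The work closest to ours is that of Bardet et al. [12]. Their Lemma 3 reduces a central limit theorem to a sum of covariances of complex exponentials, and they apply it to density estimators with Lipschitz kernels under weak dependence. Our identity (5.2) is a version of that reduction, run in the opposite time direction. Its target is the product of the marginal characteristic functions, as in Newman's inequality for associated variables [13]. We bound its terms by deleting the near neighbours of each observation. This device is due to Stein [14], and was used by Chen [15] for φ-mixing rare events and by Tikhomirov [16] for characteristic functions.

Our contribution is to observe that, arranged in this way, these ideas control the dependence in (1.1) by just two expectations and the definition of φ-mixing. The error caused by distant observations is then removed by the same bandwidth condition that removes the bias. The results are stated in Sect. 3 and proved in Sect. 5.

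Let $\mathcal F_k^l=\sigma((X_j,Y_j),\,k\le j\le l)$ and

$$\varphi(r)=\sup_{k\ge1}\ \sup_{A\in\mathcal F_1^k,\ B\in\mathcal F_{k+r}^\infty,\ P(A)>0}|P(B|A)-P(B)|,\qquad r\ge1.$$

These coefficients are nonincreasing, and the data are called φ-mixing if $\varphi(r)\to0$.

We write $\|u\|$ for the maximum norm on $R^d$, $i$ for the imaginary unit, $\lfloor\cdot\rfloor$ for the integer part and $\xrightarrow{\mathscr D}$ for convergence in distribution. The letter $c$ denotes a positive constant that may change from line to line and depends only on $K$, $x$ and the law of the data. Following [7], we call the data second-order stationary if, for each $k\ge1$, the law of $((X_j,Y_j),(X_{j+k},Y_{j+k}))$ does not depend on $j$.

## 2 Some assumptions

Throughout, $f$ is known, its support $S_f$ is compact, and $f_*:=\inf_{u\in S_f}f(u)>0$.

**Assumption 2.1** The kernel $K$ is bounded, and $\mu:=\int_{R^d}|K(v)|\,dv<\infty$.

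**Assumption 2.2** The function $m$ is twice differentiable on $S_f$, with bounded second partial derivatives. The kernel satisfies

$$K(-v)=K(v),\qquad\int_{R^d}K(v)\,dv=1,\qquad\int_{R^d}\|v\|^2|K(v)|\,dv<\infty.\tag{2.1}$$

**Assumption 2.3** The pairs $(X_j,Y_j)$ are independent and identically distributed, and for some $0<\delta\le1$,

$$\sup_{u\in S_f}E\big(|Y_1|^{2+\delta}\,\big|\,X_1=u\big)f(u)\le B_0<\infty.\tag{2.2}$$

**Assumption 2.3\*** The data are second-order stationary and satisfy (2.2) for some $0<\delta\le1$. The joint densities $f_k$ of $(X_1,X_{k+1})$ satisfy

$$\sup_{k\ge1}\ \sup_{u,v\in S_f}E\big(|Y_1Y_{k+1}|\,\big|\,X_1=u,X_{k+1}=v\big)f_k(u,v)\le B_1<\infty,\tag{2.3}$$

and the mixing coefficients satisfy

$$\varphi(r)\le c\,r^{-2/d},\qquad r\ge1.\tag{2.4}$$

*Remark 2.1* The assumptions of [7] imply these. Only (2.4) needs comment, since [7] assumes $\sum_k\varphi^{1/2}(k)<\infty$ in its place. By monotonicity, $r\varphi^{1/2}(r)\le\sum_k\varphi^{1/2}(k)$, so their condition gives $\varphi(r)\le cr^{-2}\le cr^{-2/d}$. Their additional hypothesis that $\|u\|^dK(u)\to0$ as $\|u\|\to\infty$ is not needed here.

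## 3 Asymptotic normality of $\widehat m_n(x)$ for independent and φ-mixing data

Define a function on $R^d$ by

$$g(u)=\begin{cases}E(Y_1^2|X_1=u)/f(u),&u\in S_f,\\0,&u\notin S_f.\end{cases}$$

The two theorems below are numbered as their counterparts in [7].

**Theorem 3.1** *Suppose that Assumptions 2.1–2.3 hold and that $g$ is positive and continuous at $x$. If $h\to0$, $nh^d\to\infty$ and $nh^{d+4}\to0$, then*

$$\sqrt{nh^d}\,\big[\widehat m_n(x)-m(x)\big]\xrightarrow{\mathscr D}N\big(0,\sigma^2(x)\big),\qquad\sigma^2(x)=g(x)\int_{R^d}K^2(v)\,dv.\tag{3.1}$$

**Theorem 3.2** *Theorem 3.1 remains true with Assumption 2.3\* in place of Assumption 2.3. In particular, it remains true when (2.4) in that assumption is replaced by $\sum_r\varphi^{1/2}(r)<\infty$.*

*Remark 3.1* Continuity of $g$ is meant on $R^d$, as in the proof of [7, (5.9)], where Bochner's lemma is applied to this same function. Together with $g(x)>0$, it forces $x$ to be an interior point of $S_f$.

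The theorems would be false if continuity were only required relative to $S_f$. Take independent $X_j$ uniform on $[0,1]$, $Y_j=1$, $K=\frac12I_{[-1,1]}$ and $x=0$. For $h\le1$, the estimator $\widehat m_n(0)$ has mean $1/2$ and variance at most $1/(4nh)$. Since $m(0)=1$, the left side of (3.1) tends to $-\infty$ in probability.

## 4 Conclusion

The proof of Theorem 3.2 in [7] first finds the asymptotic variance of the dependent sum. It then forms big and small blocks, discards the small blocks and a remainder, decouples the big blocks, and checks the Lindeberg–Feller conditions for them. It quotes a covariance inequality, a Rosenthal-type inequality and a product inequality for strongly mixing variables. Here all of this is replaced by Lemmas 5.1 and 5.2, each proved in a few lines. The only outside result on convergence in distribution that we use is Lévy's continuity theorem.

Compared with the reduction in [12], the saving comes from the direction of the telescoping sum. The definition of φ-mixing bounds a covariance by the $L^1$ norm of the *earlier* factor times the supremum norm of the *later* one. We therefore place the single observation, whose contribution is small in $L^1$, on the earlier side. This requires no truncation of $Y_j$ and no smoothness of $K$.

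We do not claim that (2.4) is optimal. Utev's general theorem for arrays (see [17, Theorem 6.4]) allows logarithmic mixing rates, subject to a Lindeberg condition and a lower bound on the variance of the sum. Note also that we use the hypothesis $nh^{d+4}\to0$ for the dependence as well as for the bias, whereas [7] uses it only for the bias.

## 5 Two lemmas and the proofs of the main results

The first lemma is classical (see Billingsley [18, Sect. 20]). We include its proof.

**Lemma 5.1** *Let $U$ and $V$ be complex random variables. Suppose that $U$ is $\mathcal F_1^k$-measurable and integrable, and that $V$ is $\mathcal F_{k+r}^\infty$-measurable with $|V|\le1$. Then*

$$|E(UV)-EU\,EV|\le2\varphi(r)E|U|.$$

*Proof* Let $A\in\mathcal F_1^k$ with $P(A)>0$. By the definition of $\varphi$, the signed measure $P(\cdot|A)-P$ has total variation norm at most $2\varphi(r)$ on $\mathcal F_{k+r}^\infty$. Hence $|E(V|A)-EV|\le2\varphi(r)$, which is the claim for $U=I_A$. Summing over level sets gives the claim for simple $U$, and approximation in $L^1$ gives it in general. □

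**Lemma 5.2** *Let $W_j=w(X_j,Y_j)$, $1\le j\le n$, be identically distributed real random variables. Suppose that $E|W_1|\le\beta$ and that $E|W_jW_k|\le\beta^2$ for $j\ne k$. Then, for every real $t$ and every integer $r\ge1$,*

$$\Big|Ee^{it(W_1+\dots+W_n)}-\big(Ee^{itW_1}\big)^n\Big|\le2n(r-1)t^2\beta^2+4n|t|\beta\varphi(r).\tag{5.1}$$

*Proof* Put $\psi=Ee^{itW_1}$, $D_k=e^{itW_k}-\psi$ and $T_k=W_k+\dots+W_n$, with $T_k=0$ for $k>n$. Since $D_ke^{itT_{k+1}}=e^{itT_k}-\psi e^{itT_{k+1}}$, we have the telescoping identity

$$e^{itT_1}-\psi^n=\sum_{k=1}^n\psi^{k-1}D_ke^{itT_{k+1}}.\tag{5.2}$$

Moreover, $ED_k=0$ and

$$|D_k|\le|e^{itW_k}-1|+|1-\psi|\le|t|(|W_k|+\beta).$$

Passing from $T_{k+1}$ to $T_{k+r}$ deletes at most $r-1$ terms, so

$$\Big|E\big[D_k\big(e^{itT_{k+1}}-e^{itT_{k+r}}\big)\big]\Big|\le t^2\sum_{\substack{k<j<k+r\\ j\le n}}E\big[(|W_k|+\beta)|W_j|\big]\le2(r-1)t^2\beta^2.$$

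For the remaining part, Lemma 5.1 gives

$$\big|E\big[D_ke^{itT_{k+r}}\big]\big|\le2\varphi(r)E|D_k|\le4|t|\beta\varphi(r).$$

Taking expectations in (5.2) and using $|\psi|\le1$, we obtain (5.1). □

*Proof of Theorem 3.1* Set

$$a=\sqrt{h^d/n},\qquad W_j=a\,\frac{Y_jK_h(x-X_j)}{f(X_j)},\qquad\xi_j=W_j-a\,m(x).$$

The left side of (3.1) is then $S_n:=\xi_1+\dots+\xi_n$.

For $1\le p\le2+\delta$, let $g_p(u)=E(|Y_1|^p|X_1=u)f(u)^{1-p}$ on $S_f$ and $g_p=0$ elsewhere, so that $g_2=g$. Since $|y|^p\le1+|y|^{2+\delta}$, condition (2.2) gives the bound $g_p\le(1+B_0/f_*)f_*^{1-p}$. Conditioning on $X_1$ and substituting $X_1=x-hv$, we get

$$nE|W_1|^p=(nh^d)^{1-p/2}\int_{R^d}|K(v)|^pg_p(x-hv)\,dv.$$

By Assumption 2.1, $|K|^p$ is integrable. Taking $p=1,2,2+\delta$, and using dominated convergence for $p=2$, we find that

$$E|W_1|\le ca,\qquad nEW_1^2\to\sigma^2(x),\qquad nE|W_1|^{2+\delta}\to0.\tag{5.3}$$

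Next, set $m=0$ outside $S_f$. Then

$$|m(x+u)-m(x)-\nabla m(x)\cdot u|\le c\|u\|^2,\qquad u\in R^d.$$

For $u$ in a small ball about $0$, this is Taylor's formula at the interior point $x$. Outside that ball it holds because $m$ is bounded, being continuous on the compact set $S_f$. By (2.1), $\int K(v)\,dv=1$ and $\int vK(v)\,dv=0$, so

$$n|E\xi_1|=na\,\Big|\int_{R^d}K(v)\big[m(x-hv)-m(x)\big]\,dv\Big|\le c\,nah^2=c\sqrt{nh^{d+4}}\to0.\tag{5.4}$$

Since $na^2=h^d\to0$, it follows from (5.3) that

$$nE\xi_1^2=nEW_1^2+O(na^2)\to\sigma^2(x),\qquad nE|\xi_1|^{2+\delta}\le cn\big(E|W_1|^{2+\delta}+a^{2+\delta}\big)\to0.\tag{5.5}$$

For real $y$ we have $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)\le|y|^{2+\delta}$. Hence (5.4) and (5.5) give, for each real $t$,

$$\big(Ee^{it\xi_1}\big)^n=\Big(1-\frac{t^2\sigma^2(x)}{2n}+o\Big(\frac1n\Big)\Big)^n\to e^{-t^2\sigma^2(x)/2}.\tag{5.6}$$

For independent data the left side equals $Ee^{itS_n}$, and (3.1) follows from Lévy's continuity theorem. □

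*Proof of Theorem 3.2* Keep the notation of the preceding proof. Relations (5.3) and (5.6) involve only the law of $(X_1,Y_1)$, so they still hold. For $j\ne k$, second-order stationarity and (2.3) give

$$E|W_jW_k|\le\frac{a^2B_1}{f_*^2}\int_{R^d}\int_{R^d}|K_h(x-u)K_h(x-v)|\,du\,dv=\frac{B_1\mu^2}{f_*^2}\,a^2.$$

Thus Lemma 5.2 applies with $\beta=ca$. Replacing each $W_j$ by $\xi_j$ multiplies both terms on the left of (5.1) by $e^{-itna\,m(x)}$, which has modulus one. Therefore, for every $r\ge1$,

$$\Big|Ee^{itS_n}-\big(Ee^{it\xi_1}\big)^n\Big|\le ct^2(r-1)h^d+c|t|\sqrt{nh^d}\,\varphi(r).$$

Fix $\varepsilon>0$ and take $r=\lfloor\varepsilon h^{-d}\rfloor+1$. Then $(r-1)h^d\le\varepsilon$, and (2.4) gives $\varphi(r)\le c\varepsilon^{-2/d}h^2$. Consequently,

$$\Big|Ee^{itS_n}-\big(Ee^{it\xi_1}\big)^n\Big|\le ct^2\varepsilon+c|t|\varepsilon^{-2/d}\sqrt{nh^{d+4}}.$$

Let $n\to\infty$ and then $\varepsilon\to0$. In view of (5.6), $Ee^{itS_n}\to e^{-t^2\sigma^2(x)/2}$ for every real $t$, which proves (3.1). The last assertion of the theorem follows from Remark 2.1. □
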